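\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ri}{ri}

\begin{document}
\title{Quasimonotone Quasi-Variational Inequalities with Unbounded Constraint Maps: Sharp Existence Results and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Market equilibria lead to quasi-variational inequalities whose constraint sets move with a price. For quasimonotone, locally upper sign-continuous operators, Sultana and Valecha solved these problems in finite dimensions, assuming dual lower semi-continuity, constraint sets with interior points, an affine price coupling and uniform coercivity. We remove the first and third assumptions, localize the fourth, and work in Banach spaces. In place of interior points we ask that each constraint set other than a singleton contain one point at which the domain of the operator is polyhedral. This requirement is exact: all bounded problems over a convex set in $\R^n$ are solvable if and only if the set is polyhedral at each of its non-extreme points. We apply the results to pure exchange economies and to classical quasi-variational inequalities.
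\end{abstract}

\section{Introduction}

Variational inequalities give a common language for optimality and equilibrium conditions. When the feasible set moves with the unknown, one speaks of a quasi-variational inequality (QVI). For multi-valued maps $T$ and $K$, the problem $QVI(T,K)$ of Chan and Pang \cite{chan} asks for $\bar x\in K(\bar x)$ and $\bar x^*\in T(\bar x)$ such that $\ip{\bar x^*}{z-\bar x}\ge0$ for all $z\in K(\bar x)$.

Walrasian and Radner equilibria give rise to a structured class of QVI, studied by Aussel, Donato, Milasi and Sultana \cite{adms}. We consider it in the following form. Let $E,X_1,\dots,X_N$ be real Banach spaces, let $X=\prod_iX_i$, and let $P\subseteq E$ and $C_i\subseteq X_i$ be non-empty convex sets. Given $g:P\times X\to E^*$, $M_i:P\rightrightarrows C_i$ and $G_i:P\times C_i\rightrightarrows X_i^*$, put $M(p)=\prod_iM_i(p)$. The problem $QVI(\ref{A})$ is to
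\begin{align}
&\text{find }\bar p\in P,\ \bar y\in M(\bar p)\text{ and }\bar y_i^*\in G_i(\bar p,\bar y_i),\ 1\le i\le N,\text{ such that}\notag\\
&\ip{g(\bar p,\bar y)}{p-\bar p}+\sum_{i}\ip{\bar y_i^*}{z_i-\bar y_i}\ge0\quad\text{for all }(p,z)\in P\times M(\bar p).\tag{A}\label{A}
\end{align}

Sultana and Valecha \cite[Theorems 3.1--3.3]{sv} extended the existence theorems of \cite{adms} to unbounded constraint maps. In their results the spaces are finite-dimensional, $g$ is an affine function of $y$, every $M_i(p)$ has interior points, and a coercivity condition holds with a radius bounded uniformly in $p$. The operators do not depend on $p$ and are locally upper sign-continuous. They are either pseudomonotone (for $N=1$), or both quasimonotone and dually lower semi-continuous. The Banach space version in \cite{sv2} requires an upper semi-continuous operator and norm compact truncated constraints.

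Related existence results for $QVI(T,K)$ also supplement upper sign-continuity with further hypotheses. Interior points and additional continuity conditions appear in \cite{ac,aci,as}. Cotrina, Hantoute and Svensson \cite{chs} allow empty interiors, and even non-closed $K$, but assume proper quasimonotonicity and the lower semi-continuity of an auxiliary map built from $T$ and $K$. The theorem of Cotrina and Svensson \cite[Theorem 5.1]{cs} requires the set $\{(x,y):\sup_{x^*\in T(x)}\ip{x^*}{y-x}\le0\}$ to be closed. Kanzow and Steck \cite{ks} treat a different class, the bounded operators that are pseudomonotone in the sense of Br\'ezis.

Our aim is to determine when quasimonotonicity and upper sign-continuity suffice by themselves. Theorem \ref{main} contains \cite[Theorems 3.1--3.3]{sv} and improves them as follows.
\begin{itemize}
\item[-] Neither pseudomonotonicity nor dual lower semi-continuity is assumed. The operators may vanish and may depend on $p$.
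\item[-] The sets $M_i(p)$ may have empty interior. It is enough that each contains one polyhedral point of $C_i$, which is automatic if $C_i$ is open or is a polyhedron.
\item[-] The map $g$ need not be affine. The spaces may be infinite-dimensional, with no norm compactness of the constraints.
\item[-] Coercivity is needed only at pairs that satisfy the price inequality. In finite dimensions it can be replaced by a condition on one price at a time.
\end{itemize}
Theorem \ref{sharp} shows that the polyhedrality requirement is exact in $\R^n$, even for single-valued monotone operators. In particular, the interior assumption of \cite[Theorem 3.1]{sv} cannot simply be deleted.

Section \ref{prelim} collects definitions and known facts. Subsection \ref{coer} introduces the coercivity conditions, Subsection \ref{gen} proves the main theorem, and Subsection \ref{nec} proves its sharpness. Section \ref{appl} gives the two applications.

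\section{Preliminaries}\label{prelim}

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $]x,y[$ for an open segment. The symbols $\co$, $\cone$ and $\ri$ denote the convex hull, the generated convex cone (containing $0$, without closure) and the relative interior. The recession cone of a closed convex set $K$ is $K^\infty$. Lower semi-continuity always refers to norm topologies.

In this section $C$ is a convex subset of a Banach space $Y$, and $T:C\rightrightarrows Y^*$. The map $T$ is \emph{quasimonotone} if
\[
\ip{v^*}{x-v}>0\ \Longrightarrow\ \ip{x^*}{x-v}\ge0
\]
for all $v,x\in C$, $v^*\in T(v)$ and $x^*\in T(x)$. It is \emph{pseudomonotone} if the same conclusion follows from $\ip{v^*}{x-v}\ge0$. For $K\subseteq C$, the set $VI(T,K)$ consists of those $y\in K$ for which some $y^*\in T(y)$ satisfies $\ip{y^*}{z-y}\ge0$ for all $z\in K$.

\begin{definition}\label{pusc}
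The map $T$ is \emph{pointwise upper sign-continuous} if for each $y\in C$ there is a non-empty convex weak$^*$ compact set $\Psi(y)\subseteq T(y)$ whose support function $\sigma_y(d)=\max_{y^*\in\Psi(y)}\ip{y^*}{d}$ satisfies
\[
z\in C,\ \sigma_y(z-y)<0\ \Longrightarrow\ \exists\,v\in\,]y,z[,\ \exists\,v^*\in T(v):\ \ip{v^*}{y-v}>0.
\]
\end{definition}

We always fix such a $\Psi$. Each $\sigma_y$ is norm continuous, since $\Psi(y)$ is bounded. For $\Psi=T$, the implication is the contrapositive of the upper sign-continuity of Hadjisavvas \cite{hadji}. Local upper sign-continuity \cite{ah,sv} asks that, on a convex neighbourhood of each point, $T\setminus\{0\}$ have an upper sign-continuous submap with non-empty convex weak$^*$ compact values. By shortening the segment $]y,z[$, one sees that $T\setminus\{0\}$ is then pointwise upper sign-continuous.

For $y\in C$ and $\eta>0$, put
\[
Q_\eta(y)=\{v\in C\cap B(y,\eta):\ \ip{v^*}{y-v}>0\text{ for some }v^*\in T(v)\}.
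\]
The next lemma is a form of the observation of Aussel and Hadjisavvas \cite{ah} that local Minty solutions solve the variational inequality.

\begin{lemma}\label{basic}
Let $T$ be pointwise upper sign-continuous.
\begin{itemize}
\item[(a)] If $K\subseteq C$ is convex and $y\in K\setminus VI(T,K)$, then $\sigma_y(z-y)<0$ for some $z\in K$.
\item[(b)] If $y,z\in C$, $\sigma_y(z-y)<0$ and $\eta>0$, then $Q_\eta(y)$ meets $]y,z[$, and $y+t(z-y)\in\co Q_\eta(y)$ for all small $t>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The function $y^*\mapsto\inf_{z\in K}\ip{y^*}{z-y}$ is negative and weak$^*$ upper semi-continuous on $\Psi(y)$, so its maximum there is negative. By the minimax theorem \cite{sion}, this maximum equals $\inf_{z\in K}\sigma_y(z-y)$.

(b) Apply Definition \ref{pusc} to $y+\varepsilon(z-y)$ for small $\varepsilon>0$. This gives points of $Q_\eta(y)\,\cap\,]y,z[$ arbitrarily close to $y$.
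\end{proof}

\begin{definition}
A point $c\in C$ is a \emph{polyhedral point} of $C$ if
\[
\cone(C-c)=L+\cone\{d_1,\dots,d_m\}
\]
for some closed linear subspace $L$ and finitely many vectors $d_j$.
\end{definition}

In $\R^n$ this means that $\cone(C-c)$ is finitely generated; compare Klee \cite{klee}. Interior points are polyhedral, and so are all points of a polyhedron. If $c,y\in C$ and $w=c+t(y-c)$ with $0<t<1$, then
\begin{equation}\label{cone}
\cone(C-w)=\cone(C-c)+\R(y-c),
\end{equation}
because $\pm(y-c)\in\cone(C-w)$ and $v-c=(v-w)+t(y-c)$. Thus, if $c$ is polyhedral, so is every point of $]c,y[$.

We shall use the following classical results.
\begin{itemize}
\item[(F1)] In a Banach space, a relatively weakly sequentially compact set has a weakly compact closed convex hull. Every point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set. Weakly compact subsets of a separable Banach space are weakly metrizable. (See \cite{fabian}.)
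\item[(F2)] A lower semi-continuous map from a metric space to the non-empty closed convex subsets of a Banach space has a continuous selection through any given point of its graph \cite{michael}.
\item[(F3)] A self-map of a non-empty convex compact subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are non-empty and convex \cite{glick}.
\item[(F4)] A closed convex cone in $\R^n$ is polyhedral if its image under every linear map into $\R^2$ is closed \cite{mirkil}.
\end{itemize}

\section{Existence Results}

From now on $P$ is non-empty, convex and norm compact. Our hypotheses on the $i$-th component are the following.
\begin{itemize}
\item[(H1)] $M_i:P\rightrightarrows C_i$ is lower semi-continuous with non-empty convex values. If $p_n\to p$, then every bounded sequence $y_n\in M_i(p_n)$ has a subsequence converging weakly to a point of $M_i(p)$.
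\item[(H2)] For each $p\in P$, the map $G_i(p,\cdot)$ is quasimonotone and pointwise upper sign-continuous on $C_i$. For each $v\in C_i$, the map $G_i(\cdot,v)$ is lower semi-continuous.
\item[(H3)] Each $M_i(p)$ is a singleton or contains a polyhedral point of $C_i$.
\end{itemize}
The second part of (H1) implies that the values of $M_i$ are closed. In finite dimensions it just says that $M_i$ has closed graph, and in a reflexive space (H1) is Mosco continuity. The second part of (H2) is void if $G_i$ does not depend on $p$.

\subsection{Coercivity Conditions for Quasi-Variational Inequalities}\label{coer}

Let $\Sigma$ be the set of feasible pairs that satisfy the price inequality:
\[
\Sigma=\{(p,y):\ p\in P,\ y\in M(p),\ \ip{g(p,y)}{q-p}\ge0\text{ for all }q\in P\}.
\]
Varying one block at a time in (\ref{A}) shows that $(p,y)$ is a solution if and only if $(p,y)\in\Sigma$ and $y_i\in VI(G_i(p,\cdot),M_i(p))$ for every $i$. We consider two conditions at a price $p$.
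\begin{itemize}
\item[$\mathcal L_i(p)$:] There are $r>0$ and a neighbourhood $U$ of $p$ with the following property. If $(q,y)\in\Sigma$, $q\in U$, $\norm{y_i}>r$ and $y_i^*\in G_i(q,y_i)$, then $\ip{y_i^*}{y_i-z}\ge0$ for some $z\in M_i(q)$ with $\norm z<\norm{y_i}$.
\item[$\mathcal R_i(p)$:] $X_i$ is finite-dimensional, and for each $u\in M_i(p)^\infty\setminus\{0\}$ there is $x\in\ri M_i(p)$ such that $\ip{x^*}{u}>0$ for all $x^*\in G_i(p,x)$.
\end{itemize}
The uniform coercivity of \cite{sv} implies $\mathcal L_i(p)$ with $U=P$. The recession condition $\mathcal R_i(p)$ involves no price other than $p$. It is modelled on Crouzeix's criterion \cite{crouzeix} for a pseudomonotone variational inequality to have a non-empty bounded solution set. We need the following version of one half of that criterion.

\begin{proposition}\label{rec}
Assume (H1) and (H2), and let $X_i$ be finite-dimensional. If $T=G_i(p,\cdot)$ is pseudomonotone and $VI(T,M_i(p))$ is non-empty and bounded, then $\mathcal R_i(p)$ holds.
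\end{proposition}
\begin{proof}
Let $K=M_i(p)$, $y_0\in VI(T,K)$ and $u\in K^\infty\setminus\{0\}$. For large $t>0$, the point $y=y_0+tu$ is not a solution. Lemma \ref{basic}(a) and the continuity of $\sigma_y$ give $z\in\ri K$ with $\sigma_y(z-y)<0$. Hence $\ip{v^*}{y-v}>0$ for some $v\in\,]y,z[\,\subseteq\ri K$ and $v^*\in T(v)$. Pseudomonotonicity gives $\ip{v^*}{y_0-v}\le0$, so $\ip{v^*}{u}>0$. Put $x=v+u\in\ri K$. If $\ip{x^*}{u}\le0$ for some $x^*\in T(x)$, pseudomonotonicity would give $\ip{v^*}{u}\le0$.
\end{proof}

The neighbourhood in $\mathcal L_i(p)$ and the strict inequality in $\mathcal R_i(p)$ are both needed.

\begin{example}
Let $N=1$, $P=[0,1]$, $C_1=\R^2$, $G\equiv\{(0,1)\}$, $g(p,(a,b))=1-2b$ and
\[
M(p)=\{(a,b)\in\R^2_+:\ b\ge1-pa\}.
\]
For $p>0$, every point of $VI(G,M(p))$ has $b=0$, so $g=1$ and the price inequality fails at $q=0$. For $p=0$, every such point has $b=1$, so $g=-1$ and it fails at $q=1$. Thus there is no solution. Yet (H1)--(H3) hold, and $\mathcal L_1(p)$ holds for $p>0$ with $z=(1/q,0)$. At $p=0$, the condition $\mathcal L_1$ holds with $U$ replaced by $\{0\}$, and $\mathcal R_1$ holds with a weak inequality.
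\end{example}

We also need two standard facts about truncation; compare \cite[Lemma 2.3]{chs} and \cite[Lemma 3.1]{bhs}.

\begin{lemma}\label{trunc}
Assume (H1) and (H3), and let $M_i(p)\cap B(0,r)\ne\emptyset$ for all $p\in P$. Put $M_i^r(p)=M_i(p)\cap\bar B(0,r)$.
\begin{itemize}
\item[(a)] The map $M_i^r$ satisfies (H1) and (H3).
\item[(b)] Suppose $\ip{y^*}{z-y}\ge0$ for all $z\in M_i^r(p)$. Then either this holds for all $z\in M_i(p)$, or $\ip{y^*}{z-y}>0$ for all $z\in M_i(p)\cap B(0,r)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The map $p\mapsto M_i(p)\cap B(0,r)$ is lower semi-continuous, and by convexity its values are dense in those of $M_i^r$. So $M_i^r$ is lower semi-continuous. The rest of (H1) is clear. For (H3), join a polyhedral point in $M_i(p)$ to a point of $M_i(p)\cap B(0,r)$ and use (\ref{cone}).

(b) If equality holds at some $z\in M_i(p)\cap B(0,r)$, then $z$ is a local minimizer of $\ip{y^*}{\cdot-y}$ on the convex set $M_i(p)$, hence a global one.
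\end{proof}

\subsection{General Existence Results}\label{gen}

Here is our main result.

\begin{theorem}\label{main}
Let $P\subseteq E$ be non-empty, convex and compact, and let $X_1,\dots,X_N$ be Banach spaces, separable if $N\ge2$. Suppose that:
\begin{itemize}
\item[(i)] $g(p_n,y_n)\to g(p,y)$ weakly$^*$ whenever $p_n\to p$ and $y_n\to y$ weakly;
\item[(ii)] (H1), (H2) and (H3) hold for every $i$.
\end{itemize}
Then $QVI(\ref{A})$ has a solution provided that, for every $i$ and every $p\in P$, at least one of $\mathcal L_i(p)$ and $\mathcal R_i(p)$ holds.
\end{theorem}

The proofs in \cite{sv} need the solution map $p\mapsto VI(G,M^r(p))$, or its star version, to be closed and convex valued. Here convexity already fails for $G(y)=\{y^2\}$ on $[-1,1]$. We show instead that a point which is not a solution has a feasible competitor that is stable under perturbation. The first step uses Baire's theorem, in the spirit of the local boundedness theorem for monotone operators \cite{rock}.

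\begin{lemma}\label{baire}
Let $T$ be pointwise upper sign-continuous on $C\subseteq Y$. Let $y\in C$, let $z$ be a polyhedral point of $C$ with $\sigma_y(z-y)<0$, and let $\eta>0$. Then there is $w\in\,]y,z[$ with the following property: if $E_1\subseteq E_2\subseteq\cdots$ are closed convex sets covering $Q_\eta(y)$, then $C\cap B(w,\delta)\subseteq E_k$ for some $k$ and some $\delta>0$.
\end{lemma}
\begin{proof}
Write $Q=Q_\eta(y)$ and $d=(z-y)/2$. By Lemma \ref{basic}(b), there is $\tau\in(0,1]$ such that $y+td\in\co Q$ for $0<t\le\tau$. Put $w=y+\frac\tau2d$. By (\ref{cone}),
\[
A:=\cone(C-w)=\cone(C-(y+d))=L+\cone\{d_1,\dots,d_m\}
\]
for a closed subspace $L$ and suitable vectors $d_j$.

We claim that for each $a\in A$ there is $s>0$ with $w+sa\in\co Q$. Choose $\varepsilon>0$ such that $y+d+\varepsilon a\in C$ and $\sigma_y(d+\varepsilon a)<0$. For small $t\in(0,\tau)$, Lemma \ref{basic}(b) shows that $y+t(d+\varepsilon a)\in\co Q$. Also $y+(\tau-t)d\in\co Q$. The midpoint of these two points is $w+\frac{t\varepsilon}{2}a$, which proves the claim.

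Now let the sets $E_k$ be given. Their union is convex, so it contains $\co Q$. Put $F_k=E_k-w$. After discarding finitely many indices, we have $0\in F_k$. By the claim, each $a\in A$ lies in $kF_k$ for large $k$. Hence the closed convex symmetric sets $L\cap kF_k\cap(-kF_k)$ cover $L$. By Baire's theorem one of them has an interior point in $L$, and so it is a neighbourhood of $0$ in $L$. Increasing $k$, we obtain $\rho>0$ such that
\begin{equation}\label{gens}
L\cap\bar B(0,\rho)\subseteq F_k\quad\text{and}\quad\rho d_1,\dots,\rho d_m\in F_k.
\end{equation}

By Carath\'eodory's theorem in $Y/L$, each $a\in A$ can be written as $a=l+\sum_{j\in J}\lambda_jd_j$, where $l\in L$, $\lambda_j\ge0$, and the vectors $d_j$, $j\in J$, are linearly independent modulo $L$. There are finitely many such sets $J$, so $\norm l+\sum_j\lambda_j\le\kappa\norm a$ for a constant $\kappa>0$ independent of $a$. If $\norm a<\rho/\kappa$, then $a$ is a convex combination of the points in (\ref{gens}), so $a\in F_k$. Since $C-w\subseteq A$, we may take $\delta=\rho/\kappa$.
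\end{proof}

Quasimonotonicity turns this into the required stability statement. We omit the index $i$.

\begin{lemma}\label{stable}
Let $G:P\times C\rightrightarrows Y^*$ satisfy (H2), and let $K\subseteq C$ be a convex set containing a polyhedral point of $C$. Let $p\in P$ and $y\in K\setminus VI(G(p,\cdot),K)$. Let $D\ni y$ be weakly compact, endowed with the weak topology. Then there are $w\in K$, $\delta>0$ and an open neighbourhood $O$ of $(p,y)$ in $P\times D$ such that, for every $(q,y')\in O$,
\begin{equation}\label{dom}
\ip{x^*}{v-x}\le0\quad\text{if }x\in C\cap B(y',\delta),\ x^*\in G(q,x),\ v\in C\cap B(w,\delta).
\end{equation}
\end{lemma}
\begin{proof}
Put $T=G(p,\cdot)$. Lemma \ref{basic}(a) gives $z\in K$ with $\sigma_y(z-y)<0$. Moving $z$ slightly towards a polyhedral point in $K$, we may assume by (\ref{cone}) that $z$ is polyhedral. Let $w\in\,]y,z[\,\subseteq K$ be given by Lemma \ref{baire} with $\eta=1$.

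Let $S$ be the set of $(q,y',\delta)\in P\times D\times(0,1]$ for which (\ref{dom}) fails. If no suitable $O$ and $\delta$ exist, then $(p,y,0)$ lies in the closure of $S$. The norm and weak topologies agree on $P$, so by (F1) a sequence in $S$ converges to $(p,y,0)$. We obtain $q_n\to p$, points $x_n,w_n\in C$ and $x_n^*\in G(q_n,x_n)$ such that
\begin{equation}\label{bad}
x_n\to y\text{ weakly},\qquad\norm{w_n-w}\to0,\qquad\ip{x_n^*}{w_n-x_n}>0.
\end{equation}
Consider the increasing closed convex sets
\[
E_k=\{v\in Y:\ \ip{x_n^*}{v-x_n}\le0\text{ for all }n\ge k\}.
\]
Let $v\in Q_1(y)$, and take $v^*\in G(p,v)$ with $\ip{v^*}{y-v}>0$. By (H2) there are $v_n^*\in G(q_n,v)$ converging to $v^*$ in norm. Then $\ip{v_n^*}{x_n-v}>0$ for large $n$, and the quasimonotonicity of $G(q_n,\cdot)$ gives $\ip{x_n^*}{v-x_n}\le0$. So the sets $E_k$ cover $Q_1(y)$. By Lemma \ref{baire}, some $E_k$ contains $w_n$ for all large $n$. This contradicts (\ref{bad}).
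\end{proof}

We next treat bounded constraints. The device of switching between a continuous selection and the whole constraint set comes from the theory of equilibria without ordered preferences \cite{gm}.

\begin{proposition}\label{bounded}
In the setting of Theorem \ref{main}, assume (i) and (ii). If $M(P)$ is bounded, then $QVI(\ref{A})$ has a solution.
\end{proposition}
\begin{proof}
By (H1) and (F1), the closed convex hull $D_i$ of $M_i(P)$ is weakly compact. Give $D_i$ the weak topology, and put $Z=P\times\prod_iD_i$. For $\zeta=(p,y)\in Z$, let $F_0(\zeta)$ be the non-empty convex set of minimizers of $\ip{g(\zeta)}{\cdot}$ on $P$. By (F1), closedness in these compact spaces can be checked with sequences. Thus $M_i$ has closed graph in $P\times D_i$ by (H1). The map $F_0$ has closed graph by (i), since weak$^*$ convergent sequences are bounded. Consequently $\Sigma$ is a compact subset of $Z$.

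Suppose that there is no solution. Then $\Sigma=\bigcup_i\Sigma_i$, where
\[
\Sigma_i=\{(p,y)\in\Sigma:\ y_i\notin VI(G_i(p,\cdot),M_i(p))\}.
\]
Fix $i$, and let $\zeta=(p,y)\in\Sigma_i$. Since $G_i$ has non-empty values, $M_i(p)$ is not a singleton. By (H3), Lemma \ref{stable} applies to $y_i$, $K=M_i(p)$ and $D=D_i$. Let $w_\zeta$ and $\delta_\zeta$ be the resulting point and radius. By (F2), $M_i$ has a continuous selection $s_\zeta$ with $s_\zeta(p)=w_\zeta$. Hence $\zeta$ has an open neighbourhood $O_\zeta$ in $Z$ such that, for all $(q,y')\in O_\zeta$,
\begin{equation}\label{loc}
\ip{x^*}{s_\zeta(q)-x}\le0\quad\text{if }x\in C_i\cap B(y_i',\delta_\zeta)\text{ and }x^*\in G_i(q,x).
\end{equation}

There is a paracompact open set $\Omega_i\subseteq Z$ with $\Sigma_i\subseteq\Omega_i\subseteq\bigcup_{\zeta\in\Sigma_i}O_\zeta$. Indeed, if $N\ge2$, then $Z$ is metrizable and we take the whole union. If $N=1$, then $\Sigma_1=\Sigma$ is compact, and Urysohn's lemma gives an open $\sigma$-compact set between $\Sigma_1$ and the union. Such a set is paracompact.

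Take a locally finite partition of unity $(\theta_\zeta)_{\zeta\in\Sigma_i}$ on $\Omega_i$, subordinate to the sets $O_\zeta\cap\Omega_i$, and put
\[
f_i(q,y')=\sum_{\zeta\in\Sigma_i}\theta_\zeta(q,y')\,s_\zeta(q)\in M_i(q).
\]
Define $F_i(q,y')=\{f_i(q,y')\}$ on $\Omega_i$, and $F_i(q,y')=M_i(q)$ on $Z\setminus\Omega_i$. Since $f_i$ is continuous, $\Omega_i$ is open and $M_i$ has closed graph, the map $F_i$ has closed graph.

By (F3), the map $F_0\times F_1\times\dots\times F_N$ has a fixed point $(\bar p,\bar y)$. This point lies in $\Sigma$, hence in $\Sigma_i\subseteq\Omega_i$ for some $i$. So $\bar y_i=f_i(\bar p,\bar y)$. Let $\eta$ be the least of the finitely many $\delta_\zeta$ with $\theta_\zeta(\bar p,\bar y)>0$. Averaging (\ref{loc}) gives
\[
\ip{x^*}{\bar y_i-x}\le0\quad\text{for all }x\in C_i\cap B(\bar y_i,\eta)\text{ and }x^*\in G_i(\bar p,x).
\]
That is, $Q_\eta(\bar y_i)=\emptyset$ for the operator $G_i(\bar p,\cdot)$. By Lemma \ref{basic}, we get $\bar y_i\in VI(G_i(\bar p,\cdot),M_i(\bar p))$. This contradicts $(\bar p,\bar y)\in\Sigma_i$.
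\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The open sets $\{p:M_i(p)\cap B(0,k)\ne\emptyset\}$ increase with $k$ and cover $P$, so they equal $P$ for all large integers $k$. By Lemma \ref{trunc}(a) and Proposition \ref{bounded}, the problem with constraint maps $M_i^k$ has a solution $(p_k,y^k)\in\Sigma$, with multipliers $\xi_i^k\in G_i(p_k,y_i^k)$.

Suppose that none of these pairs solves $QVI(\ref{A})$. By Lemma \ref{trunc}(b), there is an index $i$ such that, along a subsequence,
\begin{equation}\label{escape}
\ip{\xi_i^k}{z-y_i^k}>0\quad\text{for all }z\in M_i(p_k)\cap B(0,k).
\end{equation}
In particular $\norm{y_i^k}=k$. We pass to further subsequences without relabelling, and assume that $p_k\to p$. Then (\ref{escape}) rules out $\mathcal L_i(p)$, so $\mathcal R_i(p)$ holds.

Now $X_i$ is finite-dimensional, and we may assume that $y_i^k/k\to u$ with $\norm u=1$. Given $a\in M_i(p)$ and $t>0$, choose $a_k\in M_i(p_k)$ with $a_k\to a$. For $k\ge t$, the points $(1-t/k)a_k+(t/k)y_i^k$ lie in $M_i(p_k)$, and they converge to $a+tu$. Thus $u\in M_i(p)^\infty$.

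Put $T=G_i(p,\cdot)$, and take $x\in\ri M_i(p)$ as in $\mathcal R_i(p)$. For small $\varepsilon>0$, the point $z=x-\varepsilon u$ lies in $\ri M_i(p)$, and $\sigma_x(z-x)<0$. By (H3) and (\ref{cone}), every point of $\ri M_i(p)$ is a polyhedral point of $C_i$.

By Lemma \ref{basic}(b), there are $s>0$, $v_0=x-su\in C_i$ and $v_0^*\in T(v_0)$ with $\ip{v_0^*}{x-v_0}>0$. Choose $\eta>0$ such that $\ip{v_0^*}{v-v_0}>0$ for all $v\in B(x,\eta)$. Let $v\in Q_\eta(x)$, and take $v^*\in T(v)$ with $\ip{v^*}{x-v}>0$. Quasimonotonicity gives $\ip{v^*}{v-v_0}\ge0$, so
\[
s\ip{v^*}{u}=\ip{v^*}{x-v}+\ip{v^*}{v-v_0}>0.
\]
Choose $v_k^*\in G_i(p_k,v)$ with $v_k^*\to v^*$. Then $\ip{v_k^*}{y_i^k-v}/k\to\ip{v^*}{u}>0$. By quasimonotonicity again, $\ip{\xi_i^k}{v-y_i^k}\le0$ for large $k$. Hence the increasing closed convex sets
\[
E_j=\{v\in X_i:\ \ip{\xi_i^k}{v-y_i^k}\le0\text{ for all }k\ge j\text{ in the subsequence}\}
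\]
cover $Q_\eta(x)$. By Lemma \ref{baire}, some $E_j$ contains $C_i\cap B(w,\delta)$, where $w\in\,]x,z[\,\subseteq M_i(p)$ and $\delta>0$. Take $w_k\in M_i(p_k)$ with $w_k\to w$. For large $k$ we have $w_k\in E_j$ and $\norm{w_k}<k$, which contradicts (\ref{escape}).
\end{proof}

\begin{remark}
To recover \cite[Theorems 3.1--3.3]{sv}, apply Theorem \ref{main} to the operators $G_i\setminus\{0\}$ on $C_i=\co M_i(P)$. An interior point of $M_i(p)$ is a polyhedral point of $C_i$, and the multipliers obtained are non-zero. So those theorems, including their conclusions about star solutions, hold for every continuous $g$ and without dual lower semi-continuity. If the operator hypotheses hold on an open convex set or a polyhedron containing $M_i(P)$, the interior assumption can be dropped as well.
\end{remark}

Combining Theorem \ref{main} with Proposition \ref{rec} gives a criterion with no uniformity in $p$.

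\begin{corollary}
Let the spaces be finite-dimensional, let $g$ be continuous, and assume (H1)--(H3). If for all $i$ and $p$ the map $G_i(p,\cdot)$ is pseudomonotone and $VI(G_i(p,\cdot),M_i(p))$ is non-empty and bounded, then $QVI(\ref{A})$ has a solution.
\end{corollary}

\subsection{Sharpness of the Polyhedrality Condition}\label{nec}

Polyhedrality is known to govern the upper semi-continuity of convex functions \cite{gkr}. We show that it also decides the solvability of $QVI(\ref{A})$. We need the following consequence of Mirkil's theorem (F4).

\begin{lemma}\label{lex}
Let $A\subseteq\R^n$ be a convex cone containing $0$ that is not finitely generated. Then there are linear functionals $\alpha,\beta$ such that:
\begin{itemize}
\item[(a)] $\beta\ge0$ on $A$, and $\alpha\le0$ on $A\cap\ker\beta$;
\item[(b)] for every $k\in\mathbb N$, the functional $\alpha-k\beta$ takes a positive value on $A$.
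\end{itemize}
\end{lemma}
\begin{proof}
Suppose first that the closure $\bar A$ is polyhedral, so that $A\ne\bar A$. Among the faces of $\bar A$ not contained in $A$, choose a face $F$ of least dimension. Its relative boundary lies in $A$. If the convex set $A\cap F$ were dense in $F$, it would contain $\ri F$, and we would have $F\subseteq A$. So some $d\in F$ lies outside the closure of the cone $A\cap F$. By separation, there is $\alpha$ with $\alpha\le0$ on $A\cap F$ and $\alpha(d)>0$. Since $\bar A$ is polyhedral, there is $\beta\ge0$ on $\bar A$ with $F=\bar A\cap\ker\beta$. This gives (a). Moreover, $\alpha-k\beta$ is positive at $d\in\bar A$, which gives (b).

If $\bar A$ is not polyhedral, (F4) gives a linear map $\pi:\R^n\to\R^2$ for which $\pi(\bar A)$ is not closed. Then $\pi(A)$ is not closed either, because $\pi(A)\subseteq\pi(\bar A)\subseteq\overline{\pi(A)}$. Closed convex cones in the plane are polyhedral. So the first case applies to $\pi(A)$, and we compose the resulting functionals with $\pi$.
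\end{proof}

By a \emph{bounded problem over} $C\subseteq\R^n$ we mean an instance of $QVI(\ref{A})$ with $N=1$, $C_1=C$, $P$ finite-dimensional, $g$ continuous and $M(P)$ bounded, which satisfies (H1) and (H2).

\begin{theorem}\label{sharp}
For a non-empty convex set $C\subseteq\R^n$, the following are equivalent:
\begin{itemize}
\item[(a)] every non-extreme point of $C$ is a polyhedral point;
\item[(b)] every bounded problem over $C$ has a solution;
\item[(c)] every bounded problem over $C$ of the following kind has a solution: $P=[0,1]$, $g$ is an affine function of $y$, each $M(p)$ is a segment, and $G:C\to\R^n$ is single-valued, monotone, nowhere zero and continuous on segments.
\end{itemize}
\end{theorem}
\begin{proof}
A convex subset of $C$ with two points contains a non-extreme point of $C$. So (a) implies (H3), and (b) follows from Proposition \ref{bounded}. Clearly (b) implies (c).

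Suppose that (a) fails. After a translation and a dilation, $A=\cone C$ is not finitely generated and $\pm e\in C$ for some Euclidean unit vector $e$. Take $\alpha,\beta$ from Lemma \ref{lex}, and put $\alpha_k=\alpha-k\beta$. By part (a) of that lemma, $\alpha(e)=\beta(e)=0$. Also, for each $x\in A$, the sequence $\alpha_k(x)$ is non-increasing and eventually non-positive.

By part (b) and scaling, choose $d_k\in C$ with $\alpha_k(d_k)>0$ and $\norm{d_k}\le1/(4k)$. Then $\alpha_k(d_{k+1})\ge\alpha_{k+1}(d_{k+1})>0$. So some positive multiple $\ip{b_k}{\cdot}$ of $\alpha_k$ is at least $4$ on the segment $[d_k,d_{k+1}]$. Let $\gamma:[0,1]\to C$ be the continuous path with $\gamma(0)=0$ and $\gamma(1/k)=d_k$ that is affine on each interval $[\frac1{k+1},\frac1k]$. With $t_+=\max\{t,0\}$, define
\begin{gather*}
M(p)=[e,\gamma(p)],\qquad g(y)=\ip{e}{y}-\tfrac14,\\
G(x)=e+\sum_{k\ge1}\big(\ip{b_k}{x}-1\big)_+\,b_k.
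\end{gather*}
The map $M$ satisfies (H1). On any segment in $C$, all but finitely many terms of the sum vanish, because $\ip{b_k}{\cdot}\le0$ at both endpoints for large $k$. Each term is the gradient of the convex $C^1$ function $\frac12(\ip{b_k}{\cdot}-1)_+^2$. Hence $G$ is monotone on $C$ and continuous on segments. It is nowhere zero, since $\ip{G(x)}{e}=1$.

Suppose that $(p,y)$ is a solution. If $p=0$, then $G=e$ on $M(0)=[e,0]$. So $y=0$ and $g(y)<0$, and the price inequality fails at $q=1$.

If $p>0$, write $c=\gamma(p)$ and $y=(1-t)e+tc$ with $t\in[0,1]$. Then
\[
\ip{G(y)}{c-e}=\ip{e}{c}-1+\sum_k\big(t\ip{b_k}{c}-1\big)_+\ip{b_k}{c}.
\]
All terms of the sum are non-negative. If $t\ge\frac12$, one of them is at least $4$, so the right-hand side is at least $4-\frac54$. This gives $\ip{G(y)}{e-y}<0$, which is impossible. Hence $t<\frac12$ and $\ip{e}{y}\ge1-\frac54t>\frac38$. So $g(y)>0$, and the price inequality fails at $q=0$. Thus (c) fails.
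\end{proof}

Condition (a) holds for open convex sets, polyhedra, strictly convex bodies and all planar convex sets. It fails for a solid circular cylinder in $\R^3$.

\begin{remark}
In \cite{sv}, upper sign-continuity is required on open subsets of $\R^n$. The counterexample can be made to satisfy this too. Put $\pi=(\alpha,\beta)$ and $C'=\co M(P)$, which is compact. By Lemma \ref{lex}(a), the compact sets
\[
S_k=\pi\{x\in C':\ip{b_k}{x}\ge1\}
\]
lie in the open upper half-plane $H$. They shrink to the origin. Indeed, if $x_k\in C'$ and $\alpha_k(x_k)>0$, then every cluster point $x\in C'$ has $\beta(x)=0\le\alpha(x)$, so $\pi x=0$.

Choose continuous functions $\chi_k$ on $\R^2$ that equal $1$ on $S_k$, and vanish outside $H$ and outside the $1/k$-neighbourhood of $S_k$. Multiply the $k$-th term of $G$ by $\chi_k(\pi x)$. This does not change $G$ on $C'$. On any line $\ell\subseteq\R^n$, only finitely many terms are now non-zero. This is clear if $0\notin\pi(\ell)$. Otherwise $\pi(\ell)\cap H$ is empty or a ray from the origin, and then $\alpha_k<0$ on $\ell\cap\pi^{-1}(H)$ for large $k$. The new operator is therefore defined on $\R^n$, nowhere zero and continuous on lines. It satisfies, together with $M$ and $g$, every hypothesis of \cite[Theorem 3.1]{sv} except that of non-empty interiors, and there is no solution.
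\end{remark}

\section{Applications}\label{appl}

\subsection{Application to a Pure Exchange Economy}

Consider $N$ consumers and $m$ goods, with prices in the unit simplex $P\subseteq\R^m$. Consumer $i$ has a strictly positive endowment $e_i$ and the budget hyperplane
\[
M_i(p)=\{y_i\in\R^m_+:\ \ip{p}{y_i}=\ip{p}{e_i}\}.
\]
Preferences are described by a map $G_i:P\times\R^m_+\rightrightarrows\R^m$, and the demand at $p$ is $VI(G_i(p,\cdot),M_i(p))$. For a finite concave utility $u_i$ on $\R^m$ one takes $G_i=\partial(-u_i)$. In general, preferences may depend on prices and need not come from a utility function.

\begin{theorem}
If each $G_i$ satisfies (H2) on $C_i=\R^m_+$, then there are $\bar p\in P$ and demands $\bar y_i\in VI(G_i(\bar p,\cdot),M_i(\bar p))$ such that $\sum_i\bar y_i\le\sum_ie_i$, with equality for every good of positive price.
\end{theorem}
\begin{proof}
The map $M_i$ is closed and has non-empty convex values. If $p_n\to p$ and $y_i\in M_i(p)$, then $\ip{p}{y_i}>0$. So for large $n$ the points $\frac{\ip{p_n}{e_i}}{\ip{p_n}{y_i}}\,y_i$ lie in $M_i(p_n)$, and they converge to $y_i$. Thus (H1) holds. Since the orthant is a polyhedron, so does (H3).

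Put $g(p,y)=\sum_i(e_i-y_i)$. If $(p,y)\in\Sigma$, then $\ip{g(p,y)}{p}=0$. Testing the price inequality at the vertices of $P$ gives $\sum_iy_i\le\sum_ie_i$. Hence $\Sigma$ is bounded, and every $\mathcal L_i(p)$ holds vacuously. Theorem \ref{main} gives a solution, and these two relations give the market clearing assertion.
\end{proof}

\begin{example}
Let $m=2$, $u(a,b)=a+b+\min\{a,b\}$ and $G_i=\partial(-u)$. This operator is monotone and upper semi-continuous with non-empty convex compact values, so (H2) holds. Three hypotheses of \cite[Theorem 3.3]{sv} fail. First, the budget sets have empty interior. Second, the coercivity condition fails at $p=(1,0)$, where $\ip{y^*}{y-z}<0$ for all $y^*\in G_i(y)$ whenever $y,z\in M_i(p)$ and $\norm z<\norm y$. Third, $G_i$ is not dually lower semi-continuous: for $v=(2,0)$, the quantity $\sup_{y^*\in G_i(y)}\ip{y^*}{v-y}$ equals $-1+\frac1n$ at $y=(1,1+\frac1n)$, but equals $1$ at $y=(1,1)$.
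\end{example}

\subsection{Application to Classical Quasi-Variational Inequalities}

Since $g$ may depend on $p$, the problem $QVI(T,K)$ is itself an instance of $QVI(\ref{A})$.

\begin{theorem}
Let $D\subseteq\R^n$ be closed and convex, and let $K:D\rightrightarrows D$ be closed and lower semi-continuous with non-empty convex values. Let $T$ be quasimonotone and pointwise upper sign-continuous on a convex set $C\supseteq K(D)$. Suppose that each $K(x)$ is a singleton or contains a polyhedral point of $C$. Then $QVI(T,K)$ has a solution if there is $r>0$ such that:
\begin{itemize}
\item[(a)] $P=D\cap\bar B(0,r)$ is non-empty, and $K(x)\cap B(0,r)\ne\emptyset$ for all $x\in P$;
\item[(b)] whenever $x\in K(x)$, $\norm x=r$ and $x^*\in T(x)$, there is $z\in K(x)\cap B(0,r)$ with $\ip{x^*}{x-z}\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $M(p)=K(p)\cap\bar B(0,r)\subseteq P$, $G=T$ and $g(p,y)=p-y$. Lemma \ref{trunc}(a) and Proposition \ref{bounded} give a solution $(\bar p,\bar y)$ with a multiplier $\bar y^*$. Taking $q=\bar y$ in the price inequality gives $\bar p=\bar y$. The second alternative of Lemma \ref{trunc}(b) is excluded by $z=\bar y$ if $\norm{\bar y}<r$, and by (b) otherwise. Hence $\bar y$ solves $QVI(T,K)$.
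\end{proof}

For non-empty compact $D$, conditions (a) and (b) hold for all large $r$. In particular, let $D$ be a polytope, and let $T$ be quasimonotone and upper sign-continuous on $D$ with non-empty convex compact values. Then $QVI(T,K)$ is solvable for every closed, lower semi-continuous map $K:D\rightrightarrows D$ with non-empty convex values.

\end{document}
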